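# When Two Moments Satisfy All the Constraints

Claude

*Autonomous unpublished manuscript*

### Abstract

A structured output predictor can be trained by maximizing the Z-score of the correct output, which takes two moments and one linear system. Nothing in this criterion asks the correct output to beat its exponentially many competitors. In this paper we ask which output spaces force it to do so anyway. We prove that every dynamic program does, provided that its steps can be weighted separately. For factor graphs the guarantee holds exactly when the underlying hypergraph is acyclic. We also settle the question for spanning trees, general matroids and permutations, with moments taken under an arbitrary distribution of the model. The same analysis answers a question about maximum likelihood: more observations of the predicted output can make a log-linear model abandon that prediction, for suitable alphabets and data, if and only if its hypergraph is cyclic.

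**Keywords:** structured output prediction, Z-score, Fisher separability, acyclic hypergraph, excluded minor

## 1. Introduction

Learning to label, align or parse sequences means finding a scoring function under which the correct output beats all the others. Perceptrons and maximum margin methods impose these comparisons as constraints, and search repeatedly for violated ones. Ricci, De Bie and Cristianini (2008) proposed to compare the correct score only with the mean and variance of all scores. Their two algorithms, Z-score maximization and structured output discriminant analysis (SODA), each solve a single linear system.

In their Section 4.3.2 they report that the Z-score solution tends to satisfy the discarded constraints, often every one of them. Their theory does not account for this. It bounds the fraction of outputs that outrank the correct one by $1/(1+Z^2)$. For $k$ labels and sequences of length $m$ this is at best of order $1/(mk^2)$, which leaves room for exponentially many violations.

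We ask when the structure of the output space guarantees that there are none.

### 1.1 Discriminants, Surrogates and Decomposable Models

The property we study is called *Fisher separability* in work on high-dimensional data: after whitening, each point is separated from the rest by its own direction. Gorban and Tyukin (2017) and Grechuk et al. (2021) prove it with high probability for random point sets. Our point sets are complete combinatorial output spaces, and we seek exact characterizations.

The consistency of structured surrogate losses has been studied for quadratic surrogates (Ciliberto et al., 2016; Osokin et al., 2017) and for maximum margin losses (Nowak-Vila et al., 2022; Fei and Luo, 2026). Those surrogates are built from a given task loss, and the difficulty comes from noise. The Z-score is built without a task loss, and even the noiseless case is in question.

Acyclic hypergraphs have many characterizations (Beeri et al., 1983; Lauritzen, 1996). Among graphical models, for example, they are the ones with a rational maximum likelihood estimator (Geiger et al., 2006). To our knowledge the characterizations below are new.

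### 1.2 The Contributions of this Paper

We allow the moments to be computed under any *Gibbs reference*, that is, any distribution proportional to the exponential of a score. The uniform distribution used by Ricci et al. is one of these. Table 1 summarizes the results. In every excluded case, some Gibbs reference makes a wrong output score strictly higher than the training output.

| Output space | Features | The training output always wins |
|---|---|---|
| Label sequences, alignments, parse trees | steps of the dynamic program | in all cases |
| Factor graphs, arbitrary alphabets | local configurations | iff acyclic |
| Spanning trees | edges | iff no $K_4$ minor |
| $k$-subsets of an $n$-set | elements | iff $\min(k,n-k)\le2$ |
| Bases of a matroid | elements | iff none of six minors occurs |
| Permutations of $n$ objects | assignments | iff $n\le3$ |

*Table 1: When maximizing the Z-score satisfies all the constraints.*

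**The first result** is the guarantee for dynamic programs. It comes with an exact margin, and it identifies a loss for which the Z-score is Bayes consistent. It concerns untied weights, and we show that tying can destroy it.

**The second result** consists of the classifications in the other rows. For factor graphs and matroids we also produce the failures under the uniform reference, so they affect the original algorithms.

**The third result** transfers all this to maximum likelihood. In the spaces that pass our test, one more observation of an output raises its fitted odds against every competitor. In the others these odds can fall.

### 1.3 Outline of this Paper

Section 2 states the problem and relates it to training. Section 3 treats dynamic programs, Section 4 factor graphs and matroids, and Section 5 a general necessary condition and permutations. The two longest proofs are in the appendices.

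## 2. The Margin of the Z-score Solution

Fix an input, with finite output space $\mathcal Y$ and feature map $\phi:\mathcal Y\to\mathbb R^d$. The *score space* $V$ is the span of the features and the constant function. A *reference* is a positive probability distribution $p$ on $\mathcal Y$. It is *Gibbs* if $\log p\in V$.

### 2.1 Kernels, Margins and Reversals

Let $\mu$ and $C$ be the mean and covariance of $\phi$ under $p$. The Z-score of an output $y$ is $\theta^T(\phi(y)-\mu)/\sqrt{\theta^TC\theta}$, and it is maximized by solving $C\theta=\phi(y)-\mu$. Up to an additive constant, the resulting score of an output $z$ is

$$K_p(y,z)=1+(\phi(y)-\mu)^TC^{+}(\phi(z)-\mu),$$

where $C^+$ is the pseudoinverse.

This is the reproducing kernel of $V$ in $L^2(p)$. That is, $K_p(y,\cdot)$ is the unique element of $V$ with

$$E_p[K_p(y,\cdot)f]=f(y)\qquad\text{for all }f\in V.\tag{1}$$

Equivalently, it is the unique minimizer of $E_p[f^2]-2f(y)$ over $V$. Kernels add over orthogonal decompositions of $V$, and the kernel of the space of all functions is $I(y=z)/p(y)$. Replacing $p$ by proportional weights only rescales $K_p$ by a positive constant, so we sometimes leave weights unnormalized.

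**Definition 1 (Fisher separability)** *The margin of $y$ over $z$ is*
$$D_p(y,z)=K_p(y,y)-K_p(y,z).$$
*The output space is Fisher separable under $p$ if $D_p(y,z)>0$ whenever $\phi(y)\ne\phi(z)$. A pair with $D_p(y,z)<0$ is a reversal.*

A *face* of $\mathcal Y$ is the nonempty zero set of a nonnegative $s\in V$. We regard it as an output space with the restricted scores.

**Lemma 2 (Faces)** *Let $F$ be the face defined by $s$, let $p$ be Gibbs, and let $p_\varepsilon\propto p\,\varepsilon^{s}$. For $y,z\in F$, as $\varepsilon\to0$ the margin $D_{p_\varepsilon}(y,z)$ tends to the margin computed on $F$ under $p(\cdot\mid F)$. Hence a reversal on a face under a Gibbs reference gives one on $\mathcal Y$.*

**Proof** Rescale $p$ so that $p(F)=1$. Let $k_\varepsilon$ minimize $Q_\varepsilon(f)=\sum_w p(w)\varepsilon^{s(w)}f(w)^2-2f(y)$ over $V$. Define $Q_0$ by summing over $F$ only, and let $k_0\in V$ minimize it. Then

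$$\sum_{w\in F}p(w)(k_\varepsilon(w)-k_0(w))^2=Q_0(k_\varepsilon)-Q_0(k_0)\le Q_\varepsilon(k_0)-Q_0(k_0)\to0,$$

because $Q_0(k_\varepsilon)\le Q_\varepsilon(k_\varepsilon)\le Q_\varepsilon(k_0)$. The total weight tends to one, so normalization does not affect the limit. ■

**Lemma 3 (One linear relation)** *Suppose $V=\{f:\sum_wc(w)f(w)=0\}$ with $c\neq0$, and put $S=\sum_wc(w)^2/p(w)$. For $y\ne z$,*

$$p(y)\,S\,D_p(y,z)=\sum_{w\ne y}\frac{c(w)^2}{p(w)}+\frac{c(y)c(z)}{p(z)}.$$

**Proof** The orthogonal complement of $V$ in $L^2(p)$ is spanned by $c/p$, whose squared norm is $S$. Therefore $K_p(y,z)=I(y=z)/p(y)-c(y)c(z)/(S\,p(y)p(z))$. ■

### 2.2 From One Example to a Training Set

Consider training pairs $(x^i,y^i)$, $1\le i\le\ell$, with score spaces $V_i$ and kernels $K_i$. Let $s_i$ be the score that $\theta$ induces on the $i$-th input, and put $\Delta_i=s_i(y^i)-E\,s_i$. The linear systems of Ricci et al. are the optimality conditions for minimizing

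$$\sum_i\big[\operatorname{Var}s_i-2\Delta_i\big]\quad\text{(Z-score)},\qquad\sum_i\big[\operatorname{Var}s_i+(\Delta_i-1)^2\big]\quad\text{(SODA)}.\tag{2}$$

Call the examples *decoupled* if every tuple in $\prod_iV_i$ is induced, up to additive constants, by some $\theta$. This is automatic for $\ell=1$.

**Proposition 4** *On decoupled examples, both algorithms return scores $s_i=\lambda_iK_i(y^i,\cdot)+\text{const}$ with $\lambda_i>0$.*

**Proof** Each term of (2) can be minimized separately over centered scores. With $k_i=K_i(y^i,\cdot)-1$, equation (1) gives $\Delta_i=E[k_is_i]$. The two minimizers are therefore $k_i$ and $k_i/(1+E\,k_i^2)$. ■

### 2.3 Maximum Likelihood

For a table $n$ of positive counts on $\mathcal Y$, with total $|n|$, let $\hat p_n$ be the Gibbs distribution of maximum likelihood. It is the unregularized conditional random field fitted to repeated observations of one input, and its prediction is its mode. We allow real counts, and write $\delta_y$ for one observation of $y$.

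**Proposition 5 (Monotonicity of the fit)**

*(a) For all $y$ and $z$,*
$$\frac{\partial}{\partial n(y)}\log\frac{\hat p_n(y)}{\hat p_n(z)}=\frac{D_{\hat p_n}(y,z)}{|n|}.$$
*So if $\mathcal Y$ is Fisher separable under every Gibbs reference, further observations of $y$ strictly raise its odds against every $z$ with $\phi(z)\neq\phi(y)$.*

*(b) Suppose $(y,z)$ is a reversal under the uniform reference on a face, and $y$ is the unique maximizer of some $g\in V$. Then there are an integer table $n$ and an integer $t\ge1$ such that $y$ is the unique mode of $\hat p_n$ but is not a mode of $\hat p_{n+t\delta_y}$.*

**Proof** Write $|n|\hat p_n=e^h$ with $h\in V$. The likelihood equations are $\sum_we^{h(w)}f(w)=\sum_wn(w)f(w)$ for all $f\in V$, and they determine $h$ as a smooth function of $n$. Differentiating in $n(y)$ gives $|n|E_{\hat p_n}[\dot hf]=f(y)$. By (1), $\dot h=K_{\hat p_n}(y,\cdot)/|n|$, which proves (a).

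For (b), Lemma 2 gives a Gibbs reference $p\propto\varepsilon^s$ under which $(y,z)$ is a reversal. Both outputs are modes of $p$, and $\hat p_p=p$. By (a), the fit to $p+t\delta_y$ strictly prefers $z$ to $y$ for some small $t>0$.

Now take $n=pe^{\eta g}$ with $\eta>0$. The fit to $n$ has the unique mode $y$, and for small $\eta$ the fit to $n+t\delta_y$ still prefers $z$ to $y$. Both conditions are open and invariant under scaling $(n,t)$. We may therefore make $n$ and $t$ rational and clear denominators. ■

## 3. Dynamic Programs

We use the hypergraph description of dynamic programming (Martin et al., 1990).

**Definition 6 (Dynamic program)** *A dynamic program has finitely many items, one of which is the root, and finitely many steps. A step has a head item and a possibly empty list of tail items. The items are ordered so that heads precede their tails. A derivation of an item consists of a step with that head and a derivation of each of its tail items.*

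*The outputs are the derivations of the root. We require that no output uses an item twice, and we discard unused items and steps. The features are the indicators of the steps.*

The definition covers a Viterbi trellis with arbitrary forbidden transitions, and an alignment graph with linear or affine gaps. It also covers the parse chart of a grammar without empty rules or unary cycles.

### 3.1 All Constraints Are Satisfied

Write $1_v$ and $1_e$ for the indicators that item $v$ and step $e$ are used, and $p_v$ and $p_e$ for their expectations. For an item $v\in y$, let $y_v$ be the step that $y$ takes at $v$.

**Theorem 7 (Dynamic programs are Fisher separable)** *Under every Gibbs reference,*

$$K_p(y,\cdot)=1+\sum_{v\in y}\left(\frac{1_{y_v}}{p_{y_v}}-\frac{1_v}{p_v}\right).\tag{3}$$

*Consequently, for $z\ne y$,*

$$D_p(y,z)=\sum_{v\in y,\ v\notin z}\left(\frac1{p_{y_v}}-\frac1{p_v}\right)+\sum_{\substack{v\in y,\ v\in z\\ y_v\ne z_v}}\frac1{p_{y_v}}\ \ge\ 1.\tag{4}$$

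**Proof** Write $p(z)\propto\prod_{e\in z}w_e$, and let $\beta(v)$ be the total weight of the derivations of $v$. For a step $e$ with head $v$, put

$$\pi_e=\frac{w_e}{\beta(v)}\prod_{u\in\operatorname{tail}(e)}\beta(u).$$

Independently at each item $v$, choose a step $\sigma_v$ with these probabilities, and follow the choices from the root. No item is repeated, so $z$ is obtained with probability $\prod_{e\in z}\pi_e$. This product telescopes to $p(z)$.

Consider the subspaces

$$W_v=\{1_v\,h(\sigma_v):E\,h(\sigma_v)=0\}\subseteq V.$$

The indicator $1_v$ depends only on choices at earlier items. Conditioning on those choices shows that $W_v$ is orthogonal to the constants and to every earlier $W_u$.

These spaces and the constants span $V$, by induction along the order. Indeed $1_e-\pi_e1_v\in W_v$ for every step $e$ with head $v$. Moreover $1_v$ is constant if $v$ is the root, and otherwise it is a sum of indicators of steps with earlier heads.

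If $v\notin y$, every function in $W_v$ vanishes at $y$. If $v\in y$, the function $1_{y_v}/p_{y_v}-1_v/p_v$ lies in $W_v$, and its inner product with $1_vh(\sigma_v)$ is $h(y_v)$. It is thus the kernel of $W_v$ at $y$. Adding the kernels gives (3), and evaluating at $y$ and $z$ gives the identity in (4).

Each term of the first sum is nonnegative because $p_{y_v}\le p_v$. The second sum is nonempty, because two different derivations of the root must choose differently at some shared item. ■

**Corollary 8** *Suppose each training input has a dynamic program, and $\phi(x^i,y)=\sum_{e\in y}\psi(x^i,e)$ with the vectors $\psi(x^i,e)$ linearly independent over all $i$ and $e$. Then the Z-score algorithm and SODA both make every training output the unique best output for its input.*

**Proof** The examples are decoupled, so Proposition 4 and Theorem 7 apply. ■

The hypothesis holds for indicator features, and for a strictly positive definite kernel on distinct input–step pairs. The inequalities are strict, so they survive sufficiently small ridge regularization.

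### 3.2 The Loss that the Z-score Minimizes

Suppose the output for a given input is noisy, with distribution $q$. The Z-score system is linear in the training output, so its population solution is $E_{y\sim q}K_p(y,\cdot)$. Maximizing this score over $z$ is the same as minimizing $E_{y\sim q}D_p(y,z)$.

Thus the Z-score predictor is Bayes optimal for $D_p$. Theorem 7 says that $D_p$ is a legitimate loss: it is zero for the correct output and positive for every other. For $k$ labels, no forbidden transitions and the uniform reference, (4) becomes

$$D(y,z)=k^2\sum_{t=1}^{m-1}I\big((y_t,y_{t+1})\ne(z_t,z_{t+1})\big)-k\sum_{t=2}^{m-1}I(y_t\ne z_t).$$

### 3.3 Tied Weights

The steps do need separate weights. Take the usual emission and transition counts of a hidden Markov model with labels $\pm1$, on an input of ten distinct symbols. Under the uniform reference, an orthonormal basis of $V$ consists of $1$, the ten labels $z_t$, and $\frac13\sum_{t=1}^9z_tz_{t+1}$.

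Let $y$ have a single $-1$, at an interior position, and let $z$ have none. Then

$$D(y,z)=(10-8)+\tfrac59(5-9)=-\tfrac29.$$

Both algorithms mislabel their only training example, although the emission weights alone could fit it.

### 3.4 Related Work

The decomposition into the spaces $W_v$ is the familiar block structure of the Fisher information of a sequential model, which also underlies the natural policy gradient (Kakade, 2001). For junction trees, formulas like (3) belong to the classical theory of decomposable models (Lauritzen, 1996), as does the decomposition used in Lemma 9 below. Our concern is the sign of the resulting margin, and what happens when no such decomposition exists.

## 4. Factor Graphs and Matroids

Both classifications rest on one operation that preserves Fisher separability.

### 4.1 Attaching a Local Choice

Let $g$ be a map on $\mathcal Y$ such that every function of $g$ lies in $V$. For each value $a$ of $g$, let $T_a$ be a nonempty finite set. An *attachment* forms the output space

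$$\mathcal Y'=\{(y,t):y\in\mathcal Y,\ t\in T_{g(y)}\},$$

whose scores are spanned by $V$ and all functions of $(g,t)$.

**Lemma 9 (Attachment)** *A Gibbs reference $p'$ on $\mathcal Y'$ has a Gibbs marginal $p$ on $\mathcal Y$. With $a=g(y)$, $b=g(z)$, and $P$ denoting marginal probabilities,*

$$D_{p'}\big((y,t),(z,u)\big)=D_p(y,z)+\left[\frac{I((a,t)\ne(b,u))}{P(a,t)}-\frac{I(a\ne b)}{P(a)}\right].\tag{5}$$

*The bracket is nonnegative. It vanishes if $(a,t)=(b,u)$ or $|T_a|=1$. Attachments preserve Fisher separability under all Gibbs references.*

**Proof** Summing out $t$ multiplies a Gibbs weight by a positive function of $g$, so $p$ is Gibbs. Also, $y$ and $t$ are conditionally independent given $g$.

The new score space is therefore the orthogonal sum of three spaces. The first consists of the functions of $g$. The other two consist of the elements of $V$, and of the functions of $(g,t)$, that have conditional mean zero given $g$. So the new kernel is $K_p$, plus the kernel of all functions of $(g,t)$, minus the kernel of all functions of $g$. This gives (5).

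The bracket is nonnegative because $P(a,t)\le P(a)$, and the two cases of equality are immediate. Finally, if two new feature vectors differ but $\phi(y)=\phi(z)$, then $a=b$ and $t\ne u$, and the bracket is positive. ■

### 4.2 Factor Graphs

Let $H$ be a hypergraph whose edges cover a finite set of variables, each with a finite alphabet. The scores are sums of arbitrary functions, one for each edge, of the variables in that edge. *Local constraints* specify the allowed tuples on each edge. The outputs are the assignments that satisfy them, and we assume that there is at least one.

The hypergraph is *acyclic* if its edges can be ordered so that, for each edge after the first, its intersection with the union of its predecessors lies in a single predecessor.

**Theorem 10 (Factor graphs)** *The following are equivalent, where (ii)–(iv) are required for all finite alphabets.*

*(i) $H$ is acyclic.*

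*(ii) For all local constraints, the output space is Fisher separable under the uniform reference.*

*(iii) For all local constraints, it is Fisher separable under every Gibbs reference.*

*(iv) In the model without constraints, a unique mode of $\hat p_n$ remains the unique mode when more observations of it are added.*

**Proof** Assume (i), and order the edges accordingly. Remove every allowed tuple that occurs in no output. Starting from a one-point space, add the edges in order.

Each addition is an attachment. The map $g$ records the variables that the new edge shares with earlier edges. These lie in one earlier edge, so all functions of $g$ are scores. The set $T_a$ consists of the allowed extensions of $a$ to the new edge, and it is nonempty after the removal of unused tuples. Lemma 9 gives (iii).

Statement (iii) contains (ii), and it implies (iv) by Proposition 5(a).

If $H$ is cyclic, Appendix A constructs alphabets and local constraints with a reversal under the uniform reference, so (ii) fails. The constrained space is a face of the unconstrained one, since the number of violated constraints is a score. Every assignment uniquely maximizes its own agreement score. Proposition 5(b) then shows that (iv) fails. ■

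Constraints are needed in (ii) because symmetry can hide the failure. If the permutations of $\mathcal Y$ preserving $V$ act transitively, then $K(y,y)$ is constant under the uniform reference, and $D(y,z)=\frac12\|K(y,\cdot)-K(z,\cdot)\|^2$. For the same reason, the reversals below for all $k$-subsets or all permutations need a nonuniform reference.

### 4.3 Spanning Trees and Other Matroids

Now let the outputs be the bases of a matroid $M$, with one indicator feature per element. We follow the terminology of Oxley (2011). For graphs, a parallel extension duplicates an edge and a series extension subdivides one.

The obstructions are the six matroids in Table 2, which we call *spikes*. Each has rank three on $\{1,\dots,6\}$. In each of them, every triple containing one of the pairs $12$, $34$, $56$ is a basis.

| Matroid | Triples that are not bases |
|---|---|
| $U_{3,6}$ | none |
| $P_6$ | 135 |
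| $Q_6$ | 135, 146 |
| $R_6$ | 135, 246 |
| $\mathcal W^3$ | 135, 146, 236 |
| $M(K_4)$ | 135, 146, 236, 245 |

*Table 2: The six excluded minors.*

**Theorem 11 (Matroids)** *The following are equivalent.*

*(i) $M$ has none of the six spikes as a minor.*

*(ii) Each connected component of $M$ arises by series and parallel extensions from a uniform matroid of rank or corank at most two.*

*(iii) $M$ is Fisher separable under every Gibbs reference.*

*(iv) Every matroid obtained from $M$ by series and parallel extensions is Fisher separable under the uniform reference.*

*When these fail, (iii) and (iv) fail with a reversal.*

The proof is in Appendix B. The structural equivalence of (i) and (ii) is essentially due to Chaourar and Oxley (2003).

The only graphic spike is $M(K_4)$, which gives the spanning tree row of Table 1. Uniform matroids give the row for subsets. By (iv) and Proposition 5(b), there is also a multigraph on which maximum likelihood predicts a spanning tree, sees more copies of it, and then predicts a different one.

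## 5. A General Necessary Condition

Call $B\subseteq\mathcal Y$ an *interpolation set* if restriction from $V$ to $\mathbb R^B$ is bijective. For $y\in B$, let $L_{B,y}\in V$ equal one at $y$ and zero on the rest of $B$. Given a cost $c\in V$, the cost of $B$ is $\sum_{w\in B}c(w)$.

**Lemma 12** *Suppose that all cheapest interpolation sets containing $y$ have the same function $L=L_{B,y}$, and that $L(z)>1$. Then $(y,z)$ is a reversal under $p\propto\varepsilon^c$ for all small $\varepsilon>0$.*

**Proof** We use Jacobi's formula for weighted least squares (see Ben-Tal and Teboulle, 1990). It states that the fit with weights $p$ is the convex combination of the interpolants on all interpolation sets, with coefficients

$$\omega_B\propto(\det\Phi_B)^2\prod_{w\in B}p(w).$$

Here $\Phi_B$ is the matrix of values on $B$ of a fixed basis of $V$.

By (1), the fit to the indicator of $y$ is $p(y)K_p(y,\cdot)$. Hence $p(y)K_p(y,\cdot)=\sum_{B\ni y}\omega_BL_{B,y}$. As $\varepsilon\to0$ the cheapest sets dominate this sum, and $K_p(y,z)/K_p(y,y)\to L(z)$. ■

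### 5.1 Two Levels

A point set is *2-level* if the slack of each facet of its convex hull takes only two values on it. Such sets are studied in statistics under the name of compressed polytopes (Sullivant, 2006).

**Theorem 13 (Two levels are necessary)** *If no Gibbs reference has a reversal, then $\phi(\mathcal Y)$ is 2-level. In particular there are at most $2^d$ distinct feature vectors.*

**Proof** Suppose a facet slack $s\in V$ has $0<s(y)<s(z)$, and use $s$ as the cost. The facet spans a hyperplane of the affine hull, so the cheapest interpolation sets containing $y$ consist of $y$ and points of the facet. All of them have $L=s/s(y)$, and Lemma 12 gives a reversal.

For the count, a feature vector is determined by at most $d$ facet slacks with independent normals, and each slack takes two values. ■

So a fixed number of tied count features cannot work under all Gibbs references once the number of count vectors exceeds $2^d$.

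Two levels are not sufficient. Grande and Sanyal (2017) show that the 2-level matroids are those excluding four of the spikes, namely $M(K_4)$, $\mathcal W^3$, $Q_6$ and $P_6$. Theorem 11 also excludes the other two. Permutation matrices give a further example.

### 5.2 Permutations

**Theorem 14 (Permutations)** *With the entries of the permutation matrix as features, the permutations of $n$ objects are Fisher separable under every Gibbs reference if $n\le3$. If $n\ge4$, some Gibbs reference has a reversal.*

**Proof** For $n\le2$ every function is a score. For $n=3$ the only linear relation is given by the sign of the permutation, and Lemma 3 shows that all margins between distinct outputs are positive.

For $n\ge4$, pass to the face of permutations that derange $\{1,2,3,4\}$ and fix the rest. It consists of three double transpositions $P_0,P_1,P_2$ and six four-cycles. The latter can be labeled $R_{ij}$, $i\neq j$, so that $R_{ji}=R_{ij}^{-1}$ and, as matrices,

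$$R_{ij}+R_{ji}=P_i+P_j.\tag{6}$$

These three relations span all relations. Indeed, the three symmetric matrices $P_i$ and the three antisymmetric matrices $R_{ij}-R_{ji}$, $i<j$, are mutually orthogonal on the first four coordinates. Both rows below respect (6), so both are scores.

| | $P_0$ | $R_{02}$ | $R_{01}$ | $R_{10}$ | $R_{12}$ | $R_{21}$ | $P_1$ | $P_2$ | $R_{20}$ |
|---|---|---|---|---|---|---|---|---|---|
| $c$ | 0 | 0 | 1 | 1 | 3 | 3 | 2 | 4 | 4 |
| $L$ | 1 | 0 | 0 | 0 | 0 | 0 | −1 | 1 | 2 |

The first six permutations form an interpolation set $B$. By (6), each of the last three is a linear combination of strictly cheaper members of $B$. The greedy rule for minimum-cost bases therefore makes $B$ the unique cheapest interpolation set. Since $L=L_{B,P_0}$ and $L(R_{20})=2$, Lemmas 12 and 2 complete the proof. ■

## 6. Conclusions

Two moments enforce every ranking constraint in a dynamic program with untied steps. Among factor graphs this guarantee characterizes acyclicity, and among matroids it is described by six excluded minors. The same margin decides whether maximum likelihood responds monotonically to new observations.

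Two questions remain open. We have not characterized Fisher separability under all Gibbs references for arbitrary point sets, where it lies between dynamic programs and 2-level sets. We also give no guarantee for the tied features used in the experiments of Ricci et al. Section 3.3 shows that such a guarantee would need assumptions on the data.

## Appendix A. A Uniform Reversal for Every Cyclic Hypergraph

We build an output space with exactly one linear relation, whose coefficients have unequal sizes, and apply Lemma 3. It is well known that relations in three-way tables can be complicated (De Loera and Onn, 2006). Here we need an explicit one that is isolated by local constraints.

### A.1 Reduction to Two Families

Join two variables if they share an edge of $H$. By Beeri et al. (1983), $H$ is acyclic if and only if this graph is chordal and each of its cliques lies in an edge of $H$.

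A cyclic $H$ therefore has a set $U$ of $r$ variables of one of two kinds.

1. It is a minimal clique contained in no edge, so $r\ge3$. The maximal intersections of edges with $U$ are all the subsets of size $r-1$.
2. It is a chordless cycle, with $r\ge4$. The maximal intersections are the consecutive pairs.

This reduction is standard; see also Atserias and Kolaitis (2021). We give every variable outside $U$ a one-letter alphabet.

### A.2 An Output Space with One Relation

Consider the oriented triangles

$$\begin{aligned}c={}&[123]+[134]+[154]+[165]+[126]\\&+[325]+[436]+[452]+[563]+[624]-2[124].\end{aligned}$$

The first ten triangulate the projective plane. Their boundaries sum to $2([12]+[24]+[41])$, so $c$ has zero boundary. The projective plane has no nonzero real 2-cycle. Hence a 2-cycle on these eleven triangles is determined by its coefficient on $[124]$, and is a multiple of $c$.

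Suspend this complex $r-3$ times. Each suspension adds two vertices, a north and a south pole, and replaces every top face by its two cones. A top cycle of a suspension has opposite coefficients on the two cones over a face, and its northern coefficients form a cycle of the old complex. We thus obtain a complex whose top faces have $r$ vertices and whose top cycles are the multiples of a single one, again called $c$.

In case 1, let the $i$-th variable $F_i$ range over the faces with $i$ vertices, and impose the local constraints $F_i\subset F_{i+1}$. An output is then an ordering $(v_1,\dots,v_r)$ of a top face, with $F_i=\{v_1,\dots,v_i\}$.

A function on outputs annihilates $V$ exactly when it sums to zero over each variable with the others held fixed. For $F_i$ with $i<r$ there are two completions, and the condition says that swapping $v_i$ and $v_{i+1}$ changes the sign. So the function is an oriented chain. For $F_r$ the condition says that this chain has zero boundary. Therefore

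$$V=\Big\{f:\sum_wc(w)f(w)=0\Big\}.$$

In case 2, use the unsuspended complex and place $F_1,F_2,F_3,F_3,\dots,F_3$ around the cycle, with equality constraints between consecutive copies of $F_3$. The outputs and scores are those of case 1 with $r=3$.

Take $y=(4,1,2)$ and $z=(3,1,2)$, each followed by the successive north poles if there are any. Then $c(y)=-2$ and $c(z)=1$. Every face of $y$ contains $4$ but not $3$, and every face of $z$ contains $3$ but not $4$. Consequently $y$ and $z$ are the only outputs made entirely of letters that occur in $y$ or $z$.

### A.3 Making the Reference Uniform

In each alphabet, replace every letter used by neither $y$ nor $z$ with $W$ copies. The constraints ignore which copy is used, while the scores may depend on it. Let $\rho$ map each new output to the old output that it copies.

The uniform reference on the new space projects to a reference $p$ on the old one. Before normalization, $y$ and $z$ have weight $1$ and all other outputs have weight at least $W$. By Lemma 3, $D_p(y,z)$ has the sign of a number that is at most

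$$1+\frac1W\sum_wc(w)^2-2.$$

This is negative when $W>\sum_wc(w)^2$.

It remains to check that the extra scores do not change the margin. Given $\rho$, the copies chosen for different variables are independent and uniform. Hence $E[f\mid\rho]\in V$ for every new score $f$. Since $y$ has a single preimage,

$$E\big[K_p(y,\rho(\cdot))f\big]=E_p\big[K_p(y,\cdot)\,E[f\mid\rho]\big]=f(y).$$

By (1), $K_p(y,\rho(\cdot))$ is the new kernel at $y$. So $(y,z)$ is a reversal under the uniform reference. ■

## Appendix B. Proof of Theorem 11

A Gibbs reference gives each basis a weight equal to the product of positive element weights $w_e$. Every score is a sum of element scores, since all bases have the same size.

Replacing a non-loop $e$ by $m$ parallel copies is an attachment, with $g$ the indicator of $e$. There are $m$ choices if $e$ is present and one if it is absent. Replacing a non-coloop by $m$ series copies is also an attachment. There is one choice if $e$ is present, and there are $m$ choices of a copy to omit if it is absent. Lemma 9 therefore proves (iii)⇒(iv).

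### B.1 From (i) to (ii)

We use two published facts.

- A connected matroid with at least three elements is a tree of 2-sums of 3-connected matroids, each having at least three elements and isomorphic to a minor of it (Oxley, 2011, Section 8.3).
- A 3-connected matroid with no minor $M(K_4)$, $\mathcal W^3$, $Q_6$ or $P_6$ is uniform (Chaourar and Oxley, 2003, Lemma 2.3).

Take a connected component, and undo series and parallel extensions while it has at least three elements. If at most two elements remain, it is uniform of rank at most one. Otherwise it has no series or parallel pair, and it is a tree of 2-sums of uniform matroids. If the tree has one node, the exclusion of $U_{3,6}$ gives (ii).

Suppose instead that the tree has two leaves. A leaf of rank or corank one would give a parallel or series pair. So each leaf has a $U_{2,4}$ minor containing its basepoint. Each intermediate node on the path between them has a $U_{1,2}$ minor on its two basepoints along the path. Discarding the other branches and taking these minors produces $U_{2,4}\oplus_2U_{2,4}=R_6$, contrary to (i).

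### B.2 From (ii) to (iii)

Different components are independent under a Gibbs reference, so their margins add. Complementing all bases preserves the score space. By Lemma 9 it thus suffices to treat uniform matroids of rank at most two. In rank at most one, every function is a score.

In rank two, let $y=\{a,b\}$ and $z=\{c,b\}$. It is enough to prove $D(y,z)>0$ for such pairs, because the margin of $y$ over a disjoint pair is a sum of two margins of this kind.

Put $f=K(y,\cdot)-K(z,\cdot)$ and write $f(\{i,j\})=\psi_i+\psi_j$. Then $D(y,z)=\psi_a+\psi_b$, and $\psi$ minimizes

$$\mathcal E(\psi)-2(\psi_a-\psi_c),\qquad\mathcal E(\psi)=\sum_{i<j}w_iw_j(\psi_i+\psi_j)^2.$$

Scale the weights so that $w_a=\alpha$ and $w_c=1-\alpha$. Put $\delta=\psi_a-\psi_c$ and $\nu=\alpha\psi_a+(1-\alpha)\psi_c$. At the minimum, $\delta=\mathcal E(\psi)>0$. With all sums restricted to elements other than $a$ and $c$,

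$$\mathcal E=\alpha(1-\alpha)\Big[(2\nu+(1-2\alpha)\delta)^2+\delta^2\sum_iw_i\Big]+\mathcal F,$$

$$\mathcal F=\sum_iw_i(\nu+\psi_i)^2+\sum_{i<j}w_iw_j(\psi_i+\psi_j)^2.$$

For fixed $\nu$, the function $\mathcal F$ has a unique minimizer. Clipping every $\psi_i$ to $[-|\nu|,|\nu|]$ increases none of its terms, since clipping is odd and 1-Lipschitz. Hence $|\psi_b|\le|\nu|$, and $\nu+\psi_b$ lies between $0$ and $2\nu$.

The minimum of $\mathcal F$ is $\kappa\nu^2$ for some $\kappa\ge0$. Minimizing $\mathcal E$ over $\nu$ with $\delta$ fixed then shows that $2\nu$ lies between $0$ and $(2\alpha-1)\delta$. Thus $\nu+\psi_b=t(2\alpha-1)\delta$ for some $t\in[0,1]$. Since $\psi_a=\nu+(1-\alpha)\delta$,

$$D(y,z)=\big[(1-t)(1-\alpha)+t\alpha\big]\delta>0.$$

### B.3 From (iv) to (i)

One calculation gives a reversal in all six spikes. For a large integer $W$, take

$$w_1=w_2=W,\qquad w_3=w_4=1/W,\qquad w_5=1,\qquad w_6=3,$$

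and divide all basis weights by $W^2$. The bases

$$125,\quad126,\quad123,\quad124,\quad156,\quad256$$

have weights $1,\ 3,\ 1/W,\ 1/W,\ 3/W,\ 3/W$. Every other basis has weight at most $3/W^2$.

The indicator vectors of these six form a basis of $\mathbb R^6$, since their differences span all vectors with coordinate sum zero. Let $v_u$ denote the coordinates of an output $u$ in this basis. For $y=345$ and $z=346$,

$$v_y=(-1,-2,1,1,1,1),\qquad v_y-v_z=(1,-1,0,0,0,0)=:h.$$

The kernel is $K(y,u)=v_y^TG^{-1}v_u$, where $G$ is the weighted sum of the matrices $v_uv_u^T$. Write $G=G_0+G_1$, where $G_0$ is the diagonal matrix of the six displayed weights. Then $G_1$ is positive semidefinite with norm $O(W^{-2})$, and $\|G^{-1}\|\le W$.

The vector $G_0^{-1}h=(1,-\frac13,0,0,0,0)$ does not depend on $W$. So

$$G^{-1}h-G_0^{-1}h=-G^{-1}G_1G_0^{-1}h=O(1/W),$$

and therefore

$$D(y,z)=v_y^TG^{-1}h=-\tfrac13+O(1/W).$$

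Fix $W$ so that this is negative.

Now suppose that $M/X_1\setminus X_2$ is a spike, with $X_1$ independent and $X_2$ coindependent. The bases of $M$ that contain $X_1$ and avoid $X_2$ form a face that is a copy of this spike. Give the elements of $X_1$ a large integer weight $W'$, and those of $X_2$ the weight $1/W'$. By Lemma 2, $(y\cup X_1,z\cup X_1)$ is a reversal in $M$. Thus (iii) fails with a reversal.

Finally, replace each element of integer weight $m>1$ by $m$ parallel copies, and each element of weight $1/m<1$ by $m$ series copies. The uniform reference on the resulting matroid has the chosen Gibbs reference as its marginal. Lift the two bases by making the same choices at all elements other than $5$ and $6$.

At those elements the bracket in (5) vanishes because the choices agree. Element $5$ is not replaced. At element $6$ the bracket vanishes because $6\notin y$, so $y$ has only one choice there. The margin is therefore unchanged, and (iv) fails with a reversal. ■
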